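\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\doteq}
\newcommand{\rf}[1]{\overline{#1}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\nall}{n_\star^{\mathsf{all}}}
\newcommand{\nrev}{n_\star^{\mathsf{rev}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Memory, Confidence and Reversibility in\\ Identity Testing of Markov Chains}
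\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the trajectory length needed to test the identity of a $d$-state Markov chain, jointly in $d$, the contrast $\eps$, the confidence $\ell=\log(1/\delta)$ and the number $m$ of bits of memory. We do so both for arbitrary and for reversible chains, without any condition on mixing or on stationary distributions. With enough memory, both answers are $\tilde\Theta((d\sqrt{\ell}+\ell)/\eps)$. With polylogarithmic memory they differ: arbitrary chains require a length quadratic in $d$, whereas reversible chains can be tested from $\bigO(d\ell/\eps^2)$ observations by a weighted count of backtracking steps. The latter bound is optimal up to a constant over a wide range of memory sizes.
\end{abstract}

\section{Introduction}

For independent samples, much is known about how identity testing depends on the available resources. On $k$ symbols, at total variation distance $\alpha$ and with risk $\delta=\eu^{-\ell}$, the sample complexity is of order $(\sqrt{k\ell}+\ell)/\alpha^2$ \cite{paninski,dgpp}. At constant risk, a tester that keeps only $m$ bits can work with $\tilde\bigO(k/(m\alpha^4))$ samples \cite{dgkr}, or with $\tilde\bigO(k/(\sqrt m\alpha^2))$ samples \cite{cy}, until these rates meet the unconstrained one. We study the corresponding questions for Markov chains. Here the data decide which rows of the transition matrix get sampled, and a tester with little memory cannot even count the visits to every state.

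\paragraph{Informal problem statement ---}
A tester knows a transition matrix $\rf P$ on $d$ states. It reads, once and in order, a trajectory of an unknown chain $P$ with an arbitrary start, and retains at most $m$ bits between observations. With risk at most $\delta$, it has to tell $P=\rf P$ from $K(P,\rf P)>\eps$, where $K$ is the contrast \eqref{eq:K}.

\paragraph{Related work ---}
Daskalakis, Dikkala and Gravin \cite{ddg} introduced the problem, for symmetric chains and unlimited memory. They proved a lower bound $\Omega(d/\eps)$ and an upper bound that involves a hitting time. Cherapanamjeri and Bartlett \cite{cb} removed the hitting time and obtained $\tilde\bigO(d/\eps^4)$. Fried and Wolfer \cite{fw} extended this to reversible chains with nearly equal stationary distributions. Their bound is $\tilde\bigO(1/(\rf\pi_\star\eps^4))$, where $\rf\pi_\star\le 1/d$ is the least stationary probability of $\rf P$. Our starting point is the main theorem of Wolfer and Watanabe \cite[Theorem~3.1]{ww}. They derive this rate by a geometric reduction to the symmetric case, for irreducible reversible chains with a common connection graph and a common rational stationary distribution. None of these works restricts memory or determines the dependence on $\delta$.

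Estimation under the same contrast has recently been shown to be possible without mixing assumptions \cite{bkw}. Testing in the matrix infinity norm is treated in \cite{wk,cdl}, and error exponents for deciding between two given chains under memory constraints in \cite{bn}. The closest methods to ours are the streaming methods of \cite{dgkr,cy} for independent samples.

\paragraph{Contribution ---}
We strengthen the theorem of \cite{ww} in two ways. First, we replace its rate by $\bigO(d\ell/\eps^2)$ with a deterministic tester that stores two states and one counter, assuming only that the unknown chain is irreducible and reversible (Theorem~\ref{thm:counter}). Second, we find the whole trade-off between length, memory and confidence, up to logarithmic factors, both with and without reversibility (Theorem~\ref{thm:main}). The two trade-offs agree when memory is plentiful, and can differ by a factor of nearly $d$ when it is scarce.

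\section{Preliminaries}

Let $\calX$ be a set of $d\ge2$ states, and let $\calW(\calX)$ be the set of stochastic matrices over $\calX$. An \emph{edge} is a pair $e=(x,y)\in\calX^2$, and it belongs to \emph{row} $x$. A trajectory of length $n$ is $X_0^n=(X_0,\dots,X_n)$, and $N_x$ is the number of $t<n$ with $X_t=x$. We write $\rho$ for the spectral radius. Logarithms are natural, and $c,C>0$ are universal constants that may change from line to line. An irreducible $P$ with stationary distribution $\pi$ is reversible if $\pi(x)P(x,y)$ is symmetric in $(x,y)$. A closed path then has the same product of transition probabilities as its reversal.

\paragraph{Contrast function ---}
Following \cite{kazakos,ddg}, we put
\begin{equation}\label{eq:K}
K(P,\rf P)\eqdef1-\rho(G),\qquad G(x,y)\eqdef\sqrt{P(x,y)\rf P(x,y)}.
\end{equation}
We also use the squared Hellinger distance between rows and its sum along the trajectory,
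\[
h(x)\eqdef\sum_y\Big(\sqrt{P(x,y)}-\sqrt{\rf P(x,y)}\Big)^2\le2,\qquad H_k\eqdef\sum_{t=0}^{k-1}h(X_t).
\]
The function $v\eqdef1-\sqrt{\rf P/P}$, defined on the support of $P$, satisfies
\begin{equation}\label{eq:v}
\sum_yP(x,y)v(x,y)=h(x)/2,\qquad\sum_yP(x,y)v(x,y)^2\le h(x).
\end{equation}

\paragraph{Two inequalities ---}
Our testers bet against the reference, in the sense of \cite{shafer}. If the numbers $z_t(y)>0$ are determined by $X_0^{t-1}$, then
\begin{equation}\label{eq:mart}
\E_P\prod_{t=1}^n z_t(X_t)\exp\Big(-\sum_yP(X_{t-1},y)(z_t(y)-1)\Big)\le1,
\end{equation}
since each factor has a conditional mean of the form $(1+a)\eu^{-a}\le1$.

For $u,\eta\ge0$ and $\rf u>0$, let
\[
\beta=\beta(u,\rf u,\eta)\eqdef\min\set{\frac{u}{\rf u+\eta}-1,\;3}\in[-1,3].
\]
We will use the inequality
\begin{equation}\label{eq:beta}
u(\eu^{-\beta/2}-1)+\tfrac12(u-\rf u)\le-\tfrac18\big(\sqrt u-\sqrt{\rf u}\big)^2+\eta .
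\end{equation}
To prove it, put $u'=\rf u+\eta$. If $u\le4u'$, then $u\eu^{-\beta/2}\le\sqrt{uu'}$, because $\eu^{\beta}\ge u/u'$. If $u>4u'$, then $u\eu^{-\beta/2}\le u/4$. In both cases
\[
u(\eu^{-\beta/2}-1)+\tfrac12(u-u')\le-\tfrac14(\sqrt u-\sqrt{u'})^2.
\]
Now \eqref{eq:beta} follows from $(\sqrt u-\sqrt{\rf u})^2\le2(\sqrt u-\sqrt{u'})^2+2\eta$.

\paragraph{Last-exit decomposition ---}
As in loop erasure \cite{lawler}, cut a path at its last visit to its initial state. If the path continues, take the next step and repeat from the state reached. This writes the path as $i+1$ loops, possibly of length zero, joined by $i$ connecting steps. The base points of the loops are distinct, so $i\le d-1$.

\section{The bounded-memory identity testing problem}

An \emph{$m$-bit tester} has a state $M_t\in\{0,1\}^m$, with $M_{-1}$ fixed. On reading $X_t$, it draws $M_t$ from a distribution that depends on $(t,M_{t-1},X_t)$. Its decision is a function of $M_n$. The update rule may depend on $\rf P,\eps,\delta$; as usual, the read-only description of the reference is not charged to the memory. The risk against a class $\calV\subset\calW(\calX)$ is
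\[
\sup_\mu\PP_{\mu,\rf P}(\text{reject})+\sup_\mu\ \sup_{P\in\calV\colon K(P,\rf P)>\eps}\PP_{\mu,P}(\text{accept}),
\]
where $\mu$ is the law of $X_0$. The sample complexity is the least $n$ such that every $\rf P\in\calW(\calX)$ admits an $m$-bit tester of risk at most $\delta$. We denote it by $\nall$ when $\calV=\calW(\calX)$, and by $\nrev$ when $\calV$ consists of the irreducible reversible matrices. Throughout, $\eps\in(0,1)$, $\delta\in(0,1/4]$, $\ell\eqdef\log(1/\delta)$, and
\[
\Psi\eqdef\max\set{\frac\ell\eps,\ \frac{d\sqrt\ell}\eps,\ \frac{d^2\ell}{m\eps},\ \min\set{\frac{d^2\ell}{m\eps^2},\ \frac{d^2}\eps\sqrt{\frac\ell m}}},
\qquad
\Psi_{\mathsf{rev}}\eqdef\min\set{\Psi,\ \frac{d\ell}{\eps^2}}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge C\log^3(d\ell/\eps)$. Then
\[
\nall\le C\,\Psi\log^{10}(d\ell/\eps),\qquad\nrev\le C\,\Psi_{\mathsf{rev}}\log^{10}(d\ell/\eps).
\]
If moreover $d\ge4$ and $\eps\le1/256$, then
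\[
\nall\ge c\,\Psi/\log d,\qquad\nrev\ge c\,\Psi_{\mathsf{rev}}/\log d.
\]
\end{theorem}

\begin{theorem}\label{thm:counter}
Let $m\ge C\log(d\ell/\eps)$. Then $\nrev\le Cd\ell/\eps^2$, and this is achieved by a deterministic tester. If moreover $d\ge4$, $\eps\le1/256$ and $m\le\min\{d/\log d,\ d^2\eps^2/\ell\}$, then $\nrev\ge cd\ell/\eps^2$.
\end{theorem}

\begin{proof}[Proof sketch]
A contrast above $\eps$ forces the trajectory to spend time in rows where $P$ and $\rf P$ differ, unless it uses transitions that are very rare under $\rf P$ (Section~\ref{sec:contrast}). In a stationary reversible chain, $X_{t-1}$ and $X_{t+1}$ are independent samples from row $X_t$. Comparing them is a collision test that needs almost no memory. For general chains, and to profit from more memory, we monitor a few random groups of edges (Section~\ref{sec:cells}). For the lower bounds, we control how well $m$ bits can predict the next transition (Section~\ref{sec:lower}). The proofs are completed in Sections~\ref{sec:proof-counter} and~\ref{sec:proof-main}.
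\end{proof}

\begin{remark}
The lower bounds on $\nrev$ use only positive symmetric matrices, so they hold under all the assumptions of \cite{ww}. The lower bound on $\nall$ uses positive doubly stochastic matrices, which satisfy all those assumptions except reversibility.
\end{remark}

\begin{remark}
At constant risk, and up to logarithmic factors, Theorem~\ref{thm:main} gives the following lengths.
\begin{center}
\begin{tabular}{l|cc}
memory & arbitrary $P$ & reversible $P$\\\hline
polylogarithmic & $d^2/\eps$ & $\min\{d/\eps^2,\ d^2/\eps\}$\\
$m\ge\min\{d/\eps,\ d^2\}$ & $d/\eps$ & $d/\eps$
\end{tabular}
\end{center}
We have not optimized the powers of the logarithm, and we do not close the logarithmic gap in Theorem~\ref{thm:main}. That gap depends on $\delta$ only through $\log\log(1/\delta)$.
\end{remark}

\begin{remark}\label{rem:positive}
For the upper bounds, it suffices to achieve risk $\delta/2$ when all entries of $\rf P$ are positive. Indeed, replace each entry $\rf P(x,y)$ by $(1-\zeta)\rf P(x,y)+\zeta/d$. The function $K$ is uniformly continuous on the compact set $\calW(\calX)^2$, so for small $\zeta>0$ all alternatives keep a contrast above $\eps/2$. The null law of $X_0^n$ moves by at most $n\zeta$ in total variation, and our lengths and memory bounds do not depend on $\zeta$. We assume $\rf P>0$ from now on.
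\end{remark}

\section{Contrast along a trajectory}\label{sec:contrast}

In this section we turn the spectral condition $K(P,\rf P)>\eps$ into lower bounds on $H_n$. A variant of the first lemma, with the prefactor $(3kd)^d$, is \cite[Lemma~4.1]{bkw}.

\begin{lemma}\label{lem:power}
Let $B$ be a nonnegative matrix over $\calX$ with row sums at most one. For every distribution $\mu$ and every $k>d$,
\[
\mu B^k\one\le(\eu k/d)^d\rho(B)^{k-d}.
\]
\end{lemma}

\begin{proof}
Sum the weights of paths according to their last-exit decomposition. With $i$ connecting steps, there are $\binom ki$ choices for the lengths of the loops. The loops of length $r$ at $x$ have total weight at most $B^r(x,x)\le\rho(B)^r$, and the connecting steps out of $x$ have total weight at most one. Hence $\mu B^k\one\le\sum_{i<d}\binom ki\rho(B)^{k-i}$. The claim follows because $\rho(B)\le1$.
\end{proof}

\begin{lemma}\label{lem:rev}
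Let $P$ be irreducible and reversible, with $K(P,\rf P)>\eps$. For $k\ge2d$, $\tau>0$ and any initial law, with probability at least $1-\eu^{-\tau}$,
\[
H_k\ge k\eps/16-2\sqrt{kd}-\tau .
\]
\end{lemma}

\begin{proof}
On the support of $P$, let $\xi=\min\{2,1-v\}$ and $w=(\xi-1)-2(\xi-1)^2$. We have $|\xi-1|\le\min\{1,|v|\}$ and $\xi-1\ge-v-v^2$. Hence \eqref{eq:v} gives
\begin{equation}\label{eq:w}
\sum_yP(x,y)w(x,y)\ge-\tfrac72h(x),\qquad\sum_yP(x,y)w(x,y)^2\le9h(x).
\end{equation}
The matrix $B(x,y)=P(x,y)\sqrt{\xi(x,y)\xi(y,x)}$ is self-adjoint in $L^2(\pi)$. By reversibility, the $B$-weight of a closed path is at most the geometric mean of the $G$-weights of that path and of its reversal. Cauchy--Schwarz gives $\tr B^{2r}\le\tr G^{2r}$ for all $r$, so $\rho(B)\le\rho(G)<1-\eps$. (This step is an instance of Kingman's convexity theorem \cite{kingman}.) Moreover, $\sqrt{ab}\ge\frac{a+b}2-(a-1)^2-(b-1)^2$ for $a,b\ge0$, so
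\[
B(x,y)\ge P(x,y)\Big(1+\frac{w(x,y)+w(y,x)}2\Big).
\]

Put $P_h(x,y)=\eu^{-h(x)}P(x,y)$, and let $f>0$ be its right Perron vector, with unit norm in $L^2(\pi)$. Let $(X,Y)$ have the exchangeable law $\pi(x)P(x,y)$, and put
\[
a=\tfrac12\E(f(X)-f(Y))^2=1-\E f(X)f(Y),\qquad b=\E f(X)^2h(X).
\]
Then
\begin{align*}
1-\eps\ge\langle f,Bf\rangle_\pi
&\ge1-a+\E\big[f(X)^2w(X,Y)\big]+\E\big[f(X)w(X,Y)(f(Y)-f(X))\big]\\
&\ge1-a-\tfrac72b-\big(\tfrac92b+a\big),
\end{align*}
by \eqref{eq:w} and the arithmetic--geometric mean inequality. Thus $a+b\ge\eps/8$. The eigenvalue equation and Jensen's inequality yield
\[
\rho(P_h)=\frac{\langle f,Pf\rangle_\pi}{\E f(X)^2\eu^{h(X)}}\le(1-a)\eu^{-b}\le\eu^{-\eps/8}.
\]
By Lemma~\ref{lem:power}, $\E\eu^{-H_k}=\mu P_h^k\one\le\exp(2\sqrt{kd}-k\eps/16)$. Markov's inequality concludes the proof.
\end{proof}

Without reversibility, the contrast may be due to a few transitions that are extremely unlikely under $\rf P$. We account for these with the integer counter
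\[
R\eqdef\sum_{t=1}^n r(X_{t-1},X_t),\qquad r(x,y)\eqdef\max\set{0,\ \Big\lfloor\log\frac1{n^2\rf P(x,y)}\Big\rfloor}.
\]

\begin{lemma}\label{lem:general}
Let $n\ge2d$, $\Lambda=10\log n$, $q\ge1$ and $n\eps\ge8(d+q)\Lambda^2$. If $P=\rf P$, then $\PP(R>q\Lambda)\le n^{-q}$. If $K(P,\rf P)>\eps$, then
\[
\PP\big(R\le q\Lambda\text{ and }H_n<n\eps/(16\Lambda)\big)\le2n^{-q}.
\]
\end{lemma}

\begin{proof}
Put $\tilde P(x,y)=\rf P(x,y)\eu^{r(x,y)}$, so that entrywise
\[
\max\{\rf P,\ n^{-2}/\eu\}\le\tilde P\le\rf P+n^{-2}.
\]
If $P=\rf P$, then $\E\eu^R\le(1+d/n^2)^n\le\eu$, which gives the first claim.

For the second, let $Z=\sum_t\log(P/\tilde P)(X_{t-1},X_t)$. Lemma~\ref{lem:power} shows that
\[
\E\eu^{-(Z+R)/2}=\mu G^n\one\le\eu^{d\Lambda-n\eps/2}.
\]
Thus $Z+R\ge n\eps-2(d+q)\Lambda$, except with probability at most $n^{-q}$. Next, on the support of $P$,
\[
(P/\tilde P)^{1/\Lambda}\le1+2v/\Lambda+7v^2 .
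\]
Indeed, if $v\le1/2$, the left side is at most $(1-v)^{-2/\Lambda}\le1+\frac2\Lambda\frac v{1-v}\le1+\frac2\Lambda(v+2v^2)$. If $v>1/2$, it is at most $(\eu n^2)^{1/\Lambda}\le\eu<1+7/4$. Together with \eqref{eq:v}, this gives $\E\eu^{Z/\Lambda-8H_n}\le1$. Hence $8H_n\ge Z/\Lambda-q\Lambda$, except with probability at most $n^{-q}$. When both bounds hold and $R\le q\Lambda$,
\[
8\Lambda H_n\ge n\eps-2d\Lambda-3q\Lambda-q\Lambda^2\ge n\eps/2.\qedhere
\]
\end{proof}

\section{Tracking a few cells}\label{sec:cells}

In this section $P$ is arbitrary, $n\ge2d$ is a power of two, and $s\ge1$ is an integer that will be set by the memory budget. We put
\[
\Lambda=10\log n,\qquad q=\lceil\ell\rceil,\qquad I=n\eps/(16\Lambda^2),
\]
and call an event \emph{negligible} if its probability is at most $n^{-q}$. We fix a \emph{scale} $L\in\{1,2,4,\dots,n/2\}$ and construct two tests for it.

\paragraph{Cells ---}
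For an edge $e$, let $u_e=LP(e)$ and $\rf u_e=L\rf P(e)$. For a set $S$ of edges in one row, $P(S)$, $\rf P(S)$, $u_S$ and $\rf u_S$ denote sums over $S$. In each row, start from singletons and merge two sets for as long as some union of two sets has $\rf u_S\le1$. The resulting sets are the \emph{cells}, and $\calS$ is their collection. At most one cell per row has $\rf u_S\le1/2$. Therefore
\[
|\calS|\le d\min\{d,2L\},\qquad\text{and every cell is a singleton or has }\rf u_S\le1.
\]
Row $x$ is \emph{active} if $N_x\ge L$, and \emph{full} if $N_x\ge2L$. The active rows contain at most $E\eqdef d\min\{d,n/L\}$ edges. For the analysis, put
\[
\iota_S=\sum_{e\in S}\big(\sqrt{u_e}-\sqrt{\rf u_e}\big)^2,\qquad\kappa_S=\big(\sqrt{u_S}-\sqrt{\rf u_S}\big)^2 .
\]
A cell is \emph{strong} if $\kappa_S>4\Lambda$, and \emph{weak} otherwise. The sum of $\iota_S$ over the cells of row $x$ is $Lh(x)$.

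\paragraph{Sampling ---}
Let $p=1/\lceil|\calS|/s\rceil$, and split $\calS$ into at most $s$ groups of size at most $1/p$. A \emph{sample} $\calT$ takes at most one cell from each group, independently across groups, so that each cell is taken with probability $p$. For any real numbers $f_S$, the inequality $1-a\le\eu^{-a}$, applied to each group, gives
\[
\E\exp\Big(-\sum_{S\in\calT}f_S\Big)\le\exp\Big(-p\sum_{S\in\calS}(1-\eu^{-f_S})\Big).
\]
Hence, for independent samples $\calT_i$, outside a negligible event,
\begin{equation}\label{eq:sample}
\sum_i\sum_{S\in\calT_i}f_{i,S}\ge p\sum_i\sum_{S\in\calS}(1-\eu^{-f_{i,S}})-q\Lambda .
\end{equation}
Samples are independent of the trajectory, so the $f_{i,S}$ may be arbitrary functions of $X_0^n$.

We set
\[
\lambda=\min\set{\frac1{200\Lambda},\ \frac{10^{-6}I}{\Lambda^2E}},
\]
and assume in the rest of this section that
\begin{equation}\label{eq:standing}
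I\ge100d,\qquad p\lambda I\ge64q\Lambda .
\end{equation}
In particular, $I\ge pI\ge12800\,q\Lambda^2$.

\begin{definition}[Probes]
A \emph{probe} consists of a fixed cell $S$, in row $x$ say, and a rule that selects some of the times $t$ with $X_{t-1}=x$, using only $X_0^{t-1}$. Let $\nu$ be the number of selected times, and $A$ the number of these at which $(X_{t-1},X_t)\in S$. The probe is
\[
\text{\emph{deviant} if }\big|\sqrt A-\sqrt{\nu P(S)}\big|>\sqrt\Lambda,\qquad
\text{\emph{loud} if }\big|\sqrt A-\sqrt{\nu\rf P(S)}\big|>\sqrt\Lambda .
\]
Two probes are \emph{disjoint} if their cells differ or if they never select the same time.
\end{definition}

The tester can observe loudness, and under the null the two notions coincide.

\begin{lemma}\label{lem:deviant}
In a family of at most $n^3$ pairwise disjoint probes, fewer than $q$ are deviant, outside a negligible event.
\end{lemma}

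\begin{proof}
Fix $q$ probes and values $(a_i,\nu_i)$ of their counts that make them deviant, and put $b_i=\nu_iP(S_i)$. Apply \eqref{eq:mart} with a constant $z_i$ on the times and edges of probe $i$, and with $1$ elsewhere. The probability of seeing these values is at most $\prod_i z_i^{-a_i}\eu^{(z_i-1)b_i}$. Take $z_i=\sqrt{a_i/b_i}$, or the corresponding limit if $a_ib_i=0$. Since $-\log z\le1/z-1$, the $i$th factor is at most $\exp(-(\sqrt{a_i}-\sqrt{b_i})^2)\le\eu^{-\Lambda}$. A union bound gives $(n^3(n+1)^2\eu^{-\Lambda})^q\le n^{-q}$.
\end{proof}

\paragraph{The scanning test ---}
Strong cells may be so few that a single sample misses them, so we resample at all frequencies. For each $T\in\{1,2,4,\dots,n\}$, cut $\{1,\dots,n\}$ into consecutive \emph{epochs} of length $T$. A cell and an epoch define a probe, which selects all departures from the cell's row during the epoch. For each epoch, draw a fresh sample and observe the probes of its cells. The test rejects if the total number of observed loud probes is at least $q\Lambda$.

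\begin{lemma}\label{lem:scan}
Outside $\bigO(\Lambda)$ negligible events, the following holds. The scanning test accepts if $P=\rf P$, and it rejects if the sum of $\iota_S$ over the strong cells of full rows is at least $I/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:deviant} to each $T$. Fewer than $q\Lambda$ probes are deviant in total, which proves the first claim.

Let $S$ be a strong cell of a full row $x$. Then $\iota_S\le3\kappa_S$. This is clear for a singleton, and otherwise $\iota_S\le u_S+\rf u_S\le(\sqrt{\kappa_S}+1)^2+1\le3\kappa_S$. Call an epoch \emph{rich} for $S$ if its number $\nu$ of departures from $x$ satisfies $\nu\kappa_S/L>4\Lambda$. By the triangle inequality, the probe of a rich epoch is loud or deviant.

The epoch of length $n$ is rich. No epoch of length one is rich, because $\kappa_S/L\le1$. Richness passes from an epoch to its dyadic parent. The rich epochs are therefore the internal nodes of a full binary tree, whose leaves are not rich and partition $\{1,\dots,n\}$. There are at least $N_x\kappa_S/(4L\Lambda)\ge\kappa_S/(2\Lambda)$ leaves, hence at least $\kappa_S/(4\Lambda)$ rich epochs.

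Summing over $S$, at least $I/(24\Lambda)-q\Lambda\ge I/(48\Lambda)$ probes are loud. Apply \eqref{eq:sample} to the indicators of loudness. The test observes at least $pI/(96\Lambda)-q\Lambda\ge q\Lambda$ loud probes.
\end{proof}

\paragraph{The betting test ---}
For weak cells we learn from some observations and predict later ones, as the bipartite collision tester of \cite{dgkr} does. The split is made separately in each row: the first $L$ departures are for \emph{training}, and the next $L$ are for \emph{betting}. A cell is called loud or deviant if its training probe is. For an active row $x$, let $\gamma_xL$ be the number of betting departures that take place. Thus $\gamma_x\in[0,1]$, and $\gamma_x=1$ if $x$ is full. For an edge $e$ of this row, let $A_e$ and $A'_e$ be its training and betting counts, write $A_S=\sum_{e\in S}A_e$, and put
\[
\omega_e=1-\lambda+\lambda A_e/\rf u_e .
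\]
The score $w_S$ of a cell $S$ of row $x$ is $0$ if $x$ is not active. It is $1$ if $x$ is active and $S$ is loud. Otherwise we say that $S$ \emph{plays}, and
\[
w_S=\sum_{e\in S}\big(A'_e\log\omega_e-\gamma_x\rf u_e(\omega_e-1)\big).
\]
The test draws one sample $\calT$ at the start. It rejects if
\[
\max_{D\subset\calS,\ |D|\le q}\ \sum_{S\in\calT\setminus D}w_S\ge2q\Lambda .
\]

To analyze it, define the gain of a cell of an active row by $g_S=1$ if $S$ is loud, and otherwise by
\[
g_S=\sum_{e\in S}\big(u_e(1-1/\omega_e)-\rf u_e(\omega_e-1)\big).
\]
We bound the gain by an affine function of the training counts. For $e\in S$, put $\eta_e=9\lambda\Lambda$ if $\rf u_S\le4\Lambda$, and $\eta_e=0$ otherwise. Let
\[
\beta_e=\beta(u_e,\rf u_e,\eta_e),\qquad U_S=\sum_{e\in S}(\beta_eA_e-u_e+\rf u_e).
\]

\begin{lemma}\label{lem:gain}
Every weak cell has $\iota_S\le20\Lambda$. If it also lies in an active row and is not deviant, then
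\[
|U_S|\le100\Lambda,\qquad g_S\ge\lambda(U_S-50\lambda\Lambda).
\]
\end{lemma}

\begin{proof}
For a loud cell, the bound on $g_S$ follows from the bound on $U_S$ and $\lambda\le1/(200\Lambda)$. For a cell that plays, put $\hat u_e=\rf u_e\omega_e\ge(1-\lambda)\rf u_e$. Then
\[
g_S/\lambda=\sum_{e\in S}(A_e-\rf u_e)(u_e/\hat u_e-1).
\]

Suppose first that $\rf u_S\le4\Lambda$. Weakness gives $u_S\le16\Lambda$, so $\iota_S\le20\Lambda$. If $S$ is not deviant, then $A_S\le25\Lambda$ and $|U_S|\le91\Lambda$. If $S$ plays, then $A_S\le9\Lambda$, so $\hat u_e\le\rf u_e+\eta_e$ and
\[
(A_e-\rf u_e)(u_e/\hat u_e-1)\ge\beta_eA_e-\frac{u_e}{1-\lambda}+\rf u_e .
\]
Summing over $e$ gives $g_S/\lambda\ge U_S-2\lambda u_S\ge U_S-32\lambda\Lambda$.

Suppose now that $\rf u_S>4\Lambda$. Then $S$ is a singleton, $\iota_S=\kappa_S\le4\Lambda$, and we drop subscripts. Weakness gives $u\le4\rf u$ and $|u-\rf u|\le6\sqrt{\Lambda\rf u}$. Hence $\beta=u/\rf u-1$ and $U=(A-\rf u)(u-\rf u)/\rf u$. If $S$ is not deviant, then $|\sqrt A-\sqrt{\rf u}|\le3\sqrt\Lambda$, so $|A-\rf u|\le\frac{21}2\sqrt{\Lambda\rf u}$ and $|U|\le63\Lambda$. If $S$ plays, then $(A-\rf u)^2\le\frac{25}4\Lambda\rf u$ and $u/\hat u\le8$, so
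\[
g/\lambda=U-\lambda\,\frac{(A-\rf u)^2}{\rf u}\,\frac u{\hat u}\ge U-50\lambda\Lambda.\qedhere
\]
\end{proof}

The weights $\gamma_x$ depend on the training data. We deal with this by a union bound over sets of rows. That bound is taken before sampling, when the signal is still large enough to pay for it.

\begin{lemma}\label{lem:bet}
Outside $\bigO(1)$ negligible events, the following holds. The betting test accepts if $P=\rf P$, and it rejects if the sum of $\iota_S$ over the weak cells of full rows is at least $I/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deviant}, we may assume that the set $D_0$ of deviant cells has fewer than $q$ elements. There are at most $n^{2q}$ sets $D\subset\calS$ with $|D|\le q$, and $n^{2q}\eu^{-q\Lambda}\le n^{-q}$. Whether a cell plays, and its values $\omega_e$, are known before the first betting departure from its row. Below, $x$ always denotes the row of $S$.

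Let $P=\rf P$, and fix $\calT$ and $D$. Apply \eqref{eq:mart} with $z=\omega_e$ on the edges of the playing cells of $\calT\setminus D$ at betting times, and with $z=1$ elsewhere. The product in \eqref{eq:mart} is the exponential of the total score of these cells. Outside a negligible event, this total is below $q\Lambda$ for all $D$. Loud cells add less than $q$, so the test accepts.

For general $P$, use $z=1/\omega_e$ instead. The product is now $\exp\sum(\gamma_xg_S-w_S)$, over the same cells. Loud cells of active rows have $w_S\ge\gamma_xg_S$. After a union bound over $D$, outside a negligible event,
\begin{equation}\label{eq:score}
\sum_{S\in\calT\setminus D_0}w_S\ge\sum_{S\in\calT\setminus D_0,\ x\text{ active}}\gamma_xg_S-q\Lambda .
\end{equation}
Let $\calS'$ be the set of weak, non-deviant cells of active rows. Put $f_S=\gamma_x\lambda(U_S-50\lambda\Lambda)$ for $S\in\calS'$, and $f_S=0$ otherwise. These are functions of the trajectory alone, and $|f_S|\le101\lambda\Lambda\le1$. A strong, non-deviant cell of an active row is loud, so its gain is positive. We combine \eqref{eq:score}, Lemma~\ref{lem:gain} and \eqref{eq:sample}, and use $1-\eu^{-f}\ge f-f^2$ for $|f|\le1$. Outside a further negligible event,
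\begin{equation}\label{eq:score2}
\sum_{S\in\calT\setminus D_0}w_S\ge\sum_{S\in\calT}f_S-q\Lambda\ge p\sum_{S\in\calS'}(f_S-f_S^2)-2q\Lambda .
\end{equation}

It remains to bound the last sum. Fix $V\subset\calX$ and $D$. Apply \eqref{eq:mart} with $z=\eu^{-\beta_e/2}$ at training times, on the edges of the weak cells outside $D$ whose row is in $V$. If all rows of $V$ are active, \eqref{eq:beta} shows that the product is at least $\exp(-\frac12\sum b_S)$. The sum is over these cells, and
\[
b_S=U_S-\iota_S/4+2\sum_{e\in S}\eta_e .
\]
Take a union bound over the at most $2^dn^{2q}$ pairs $(V,D)$. Outside a negligible event, $\sum b_S\ge-2(d+q\Lambda)$ for every $D$ and every set $V$ of active rows. Choose $D=D_0$, and let $V$ be the set of active rows whose contribution to the sum is negative. Since $\gamma_x\in[0,1]$, we obtain
\[
\sum_{S\in\calS'}\gamma_xb_S\ge-2(d+q\Lambda).
\]
By hypothesis and Lemma~\ref{lem:gain}, $\sum_{S\in\calS'}\gamma_x\iota_S\ge I/2-20q\Lambda$. The cells of $\calS'$ contain at most $E$ edges, so
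\[
\sum_{S\in\calS'}\gamma_xU_S\ge I/8-7q\Lambda-2d-18\lambda\Lambda E .
\]
By the choice of $\lambda$ and by \eqref{eq:standing},
\[
\sum_{S\in\calS'}(f_S-f_S^2)\ge\lambda\big(I/8-7q\Lambda-2d-68\lambda\Lambda E-101^2\lambda\Lambda^2E\big)\ge\lambda I/16.
\]
The right side of \eqref{eq:score2} is therefore at least $2q\Lambda$, and the test rejects.
\end{proof}

\section{Information held in memory}\label{sec:lower}

Let $d\ge4$, $\eps\le1/256$ and $\alpha=8\sqrt\eps\le1/2$. We perturb the uniform matrix by random signs, in the manner of \cite{paninski,ddg}; similar $2\times2$ blocks are used for estimation in \cite{bkw}. Write the states as pairs $(i,a)$, with a \emph{label} $1\le i\le\lfloor d/2\rfloor$ and a sign $a=\pm1$. If $d$ is odd, add the state $(0,0)$. Let all entries of $\rf P$ equal $1/d$, and let
\[
P_\theta\big((i,a),(j,b)\big)=\frac{1+\alpha\theta_{ij}ab}d .
\]
Here $\theta_{ij}=0$ if $i=j$ or $ij=0$, and $\theta_{ij}=\pm1$ otherwise. Under the \emph{directed prior}, there is an independent uniform sign $\theta_e$ for each ordered pair $e$ of distinct nonzero labels. Under the \emph{symmetric prior}, there is one for each unordered pair, so that $P_\theta$ is symmetric.

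All these matrices are alternatives. Indeed, $\frac12(\sqrt{1+\alpha}+\sqrt{1-\alpha})\le1-\alpha^2/8$, and at least $2/5$ of the entries are perturbed in each row with a nonzero label. The sum of such a row of $G$ is thus at most $1-\alpha^2/20$. These rows make up at least $4/5$ of all rows, so every row sum of $G^2$ is at most $1-\alpha^2/25$. Hence $K(P_\theta,\rf P)\ge\alpha^2/50>\eps$.

Fix an $m$-bit tester and take $X_0$ uniform. Let $\Delta_t$ be the Kullback--Leibler divergence of the law of $(M_t,X_t)$ under the mixture of the $P_\theta$ from its law under $\rf P$. As in \cite{dgkr}, we bound the information gained at each step by the norm of a posterior mean, and we bound that norm by duality. The Markovian difficulty is that the last transition both selects the next row and may carry information about it.

\begin{lemma}\label{lem:lower}
Let $m\ge\log d$ and $J=\min\{d^2,\ n\eps,\ m,\ m\eps(\log d+n/d^2)\}$. Then
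\[
\Delta_n\le C\,\frac{n\eps J}{d^2}\quad\text{(directed prior)},\qquad
\Delta_n\le C\,\frac{n\eps J}{d^2}+C\,\frac{n\eps^2}d\quad\text{(symmetric prior)}.
\]
\end{lemma}

\begin{proof}
All expectations are under the mixture. We have $\Delta_1=0$, because $(X_0,X_1)$ is uniform. Fix $1\le t<n$, let $W=(M_{t-1},X_{t-1})$, and write $X_{t-1}=(r,a')$.

\emph{One step.} By data processing, the chain rule and convexity, $\Delta_{t+1}-\Delta_t$ is at most the expected divergence of the law of $X_{t+1}$ given $(W,X_t)$ from the uniform law. Bounding this by the $\chi^2$ divergence, and writing $i_t$ for the label of $X_t$,
\[
\Delta_{t+1}-\Delta_t\le\frac{2\alpha^2}d\,\E\sum_j\E[\theta_{i_tj}\mid W,X_t]^2 .
\]
We have $\PP(X_t=(i,a)\mid W)\ge1/(2d)$ and
\[
\E\big[\theta_{ij}\one\{X_t=(i,a)\}\mid W\big]=\frac{\E[\theta_{ij}\mid W]+\alpha aa'\,\E[\theta_{ri}\theta_{ij}\mid W]}d .
\]
It follows that
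\begin{equation}\label{eq:step}
\Delta_{t+1}-\Delta_t\le\frac{16\alpha^2}{d^2}\,\E\sum_{i,j}\Big(\E[\theta_{ij}\mid W]^2+\alpha^2\,\E[\theta_{ri}\theta_{ij}\mid W]^2\Big).
\end{equation}
Under the symmetric prior, the products $\theta_{ri}\theta_{ij}$ with $j=r$ contribute at most $8\alpha^4/d$ to the right side. These backtracking terms account for the additional $Cn\eps^2/d$, and we set them aside. Under either prior, every remaining nonzero product involves two distinct signs. It suffices to show that what remains of the expectation in \eqref{eq:step} is at most $CJ$.

\emph{The posterior.} The labels along the trajectory are i.i.d.\ and independent of $\theta$. Let $n_e$ be the number of steps of $X_0^{t-1}$ whose labels form the pair $e$, and let $Y_e$ be the sum, over these steps, of the product of the signs of the two endpoints. Given the labels and $\theta$, these products are independent, with mean $\alpha\theta_e$. The posterior of $\theta$ given $X_0^{t-1}$ is a product measure with means $\hat\theta_e=\tanh(Y_e\artanh\alpha)$. We put $\hat\theta_{ij}=0$ where $\theta_{ij}=0$.

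Given the labels, the $\hat\theta_e$ are independent and symmetric, and $|\hat\theta_e|\le\min\{1,2\alpha|Y_e|\}$. Hoeffding's lemma gives $\E[\eu^{zY_e}\mid\text{labels}]\le\exp(z^2(n_e+\alpha^2n_e^2)/2)$. Using this when $\alpha^2n_e\le1$, and $|\hat\theta_e|\le1$ otherwise, we get
\[
\E[\eu^{z\hat\theta_e}\mid\text{labels}]=\E[\cosh(z\hat\theta_e)\mid\text{labels}]\le\eu^{z^2\sigma_e^2/2},\qquad\sigma_e^2=\min\{1,8\alpha^2n_e\}.
\]
Let $\sigma^2=\max_e\sigma_e^2$. Separating odd and even steps writes $n_e$ as a sum of two binomial variables, each of mean at most $8n/d^2$. Their exponential moments give $\E\max_en_e\le C(\log d+n/d^2)$. Therefore
\begin{equation}\label{eq:sigma}
\E\sigma^2\le C\min\{1,\ \eps(\log d+n/d^2)\},\qquad\sum_e\E\hat\theta_e^2\le\sum_e\E\sigma_e^2\le C\min\{d^2,\ n\eps\}.
\end{equation}

\emph{The memory.} Consider the vectors $Z=(\hat\theta_{ij})_{i,j}$ and $Z^r=(\hat\theta_{ri}\hat\theta_{ij})_{i,j}$, where the coordinates $j=r$ of $Z^r$ are omitted under the symmetric prior. Given $X_0^{t-1}$, the variable $W$ is independent of $\theta$. The quantity to be bounded is therefore
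\[
\E\,\|\E[Z\mid W]\|^2+\alpha^2\,\E\,\|\E[Z^{r(W)}\mid W]\|^2 ,
\]
where $r(W)$ is the label of $X_{t-1}$. By Jensen's inequality, each of the two expectations is at most $2\sum_e\E\hat\theta_e^2$.

For a second bound, fix a label $r$ and a unit vector $\phi$. Given the labels and $(\hat\theta_{ri})_i$, the product $\langle\phi,Z^r\rangle$ is a linear combination of the other $\hat\theta_e$, whose squared coefficients sum to at most $2$. Given the labels, it is thus sub-Gaussian with variance proxy $2\sigma^2$. For each of the at most $2^md$ values $w$ of $W$, let $\phi_w$ be a unit vector in the direction of $\E[Z^{r(w)}\mid W=w]$. Jensen's inequality and the sub-Gaussian maximal inequality give
\[
\E\,\|\E[Z^{r(W)}\mid W]\|^2\le\E\max_w\langle\phi_w,Z^{r(w)}\rangle^2\le C\log(2^md)\,\E\sigma^2\le Cm\,\E\sigma^2 .
\]
The same argument applies to $Z$. By \eqref{eq:sigma}, both expectations are at most $CJ$. Summing \eqref{eq:step} over $t$ completes the proof.
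\end{proof}

By the Bretagnolle--Huber inequality, the risk of the tester is at least $\frac12\eu^{-\Delta_n}$. A risk of at most $\delta\le1/4$ therefore requires
\begin{equation}\label{eq:BH}
\Delta_n\ge\ell/2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:counter}}\label{sec:proof-counter}

Let $k=n-1=\lceil Cd\ell/\eps^2\rceil$ with $C$ large, let $\tau=3\ell$, and in this section let $\lambda=\eps/(256d)$. The statistic is a weighted count of backtracking steps,
\[
Y=\sum_{t=1}^k\one\{X_{t+1}=X_{t-1}\}\log\Big(1+\frac\lambda{\rf P(X_t,X_{t-1})}\Big).
\]
The tester rounds each term down to a multiple of $1/n$, which lowers $Y$ by at most one. It rejects once the running sum reaches $\lambda k+\tau$. It stores this sum and the last two states, which takes $\bigO(\log(d\ell/\eps))$ bits.

\paragraph{Completeness case.}
If $P=\rf P$, then $\E\eu^Y=(1+\lambda)^k\le\eu^{\lambda k}$. The tester rejects with probability at most $\eu^{-\tau}$.

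\paragraph{Soundness case.}
Let $P$ be irreducible and reversible, with $K(P,\rf P)>\eps$. Put $\beta_{xy}=\beta(P(x,y),\rf P(x,y),\lambda)$, and define the forward and backward sums
\[
F=\sum_{t=1}^k\beta_{X_{t-1}X_t},\qquad F'=\sum_{t=1}^k\beta_{X_tX_{t-1}} .
\]
Given $X_0^t$, the $t$th factor of $\eu^{-Y}$ has mean
\[
1-\frac{\lambda P(X_t,X_{t-1})}{\rf P(X_t,X_{t-1})+\lambda}\le\exp\big(-\lambda(1+\beta_{X_tX_{t-1}})\big).
\]
Hence, with probability at least $1-\eu^{-\tau}$,
\begin{equation}\label{eq:Y}
Y\ge\lambda k+\lambda F'-\tau .
\end{equation}

Summing \eqref{eq:beta} over a row gives $\sum_yP(x,y)\eu^{-\beta_{xy}/2}\le1-h(x)/8+d\lambda$. Therefore $\E\exp(-F/2+H_k/8-kd\lambda)\le1$. Together with Lemma~\ref{lem:rev}, this shows that with probability at least $1-2\eu^{-\tau}$,
\begin{equation}\label{eq:F}
F\ge H_k/4-2kd\lambda-2\tau\ge k\eps/128-\sqrt{kd}-3\tau\ge k\eps/256+4d .
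\end{equation}

We now pass from $F$ to $F'$ without assuming a stationary start. Let $\Gamma$ be the map on paths of length $k$ that reverses each loop of the last-exit decomposition. It changes neither the base point nor the set of states of any loop. The image therefore has the same cutting times, and $\Gamma$ is an involution. It fixes the initial state and, by reversibility, preserves the probability of a path. Hence $\Gamma(X_0^k)$ has the same law as $X_0^k$, whatever the initial distribution. The loops contribute equally to $F'(X_0^k)$ and to $F(\Gamma(X_0^k))$. There are fewer than $d$ connecting steps and $\beta_{xy}\in[-1,3]$, so
\[
F'(X_0^k)\ge F(\Gamma(X_0^k))-4d .
\]
By \eqref{eq:Y} and \eqref{eq:F}, with probability at least $1-3\eu^{-\tau}$,
\[
Y\ge\lambda k+\frac{k\eps^2}{2^{16}d}-\tau\ge\lambda k+\tau+1 ,
\]
and the tester rejects. Its risk is at most $4\delta^3\le\delta/2$, as Remark~\ref{rem:positive} requires.

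\paragraph{Lower bound.}
Suppose that a tester has risk at most $\delta$, with $n\le d\ell/\eps^2$. The conditions on $m$ give $m\log d\le d$ and $mn/d^2\le d$, so $J\le2d\eps$. Lemma~\ref{lem:lower} for the symmetric prior and \eqref{eq:BH} yield $\ell/2\le Cn\eps^2/d$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Define
\[
\Phi(n)=\min\set{n\eps,\ \frac{n^2\eps^2}{d^2},\ \frac{mn\eps}{d^2},\ \frac{mn^2\eps^2}{d^2\min\{n,d^2\}}}.
\]
Then $\Phi(n)\ge\ell$ if and only if $n\ge\Psi$, and $\Phi(an)\ge a\Phi(n)$ for $a\ge1$.

We use the notation of Section~\ref{sec:cells}. The tester runs the scanning and betting tests for all scales in parallel, and maintains the counter $R$. It rejects if one of these tests rejects or if $R>q\Lambda$.

\paragraph{Memory.}
A scanning probe needs the name of its cell and two counters. There are $\bigO(\Lambda^2)$ pairs $(L,T)$, each with at most $s$ probes in progress, so scanning takes $\bigO(s\Lambda^3)$ bits.

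For a cell in a betting test, we store its name, the number of departures from its row, and its total training and betting counts. We also list the triples $(e,A_e,A'_e)$ with $A_e>0$. These data determine the score, because all other edges have $\omega_e=1-\lambda$. The list can be cut off after $4\Lambda$ entries: a cell with more entries has $\rf u_S\le1$ and $A_S>4\Lambda$, so it is loud if its row is active. Over all scales, betting thus takes $\bigO(s\Lambda^3)$ bits as well.

The counter $R$ and the counts of loud probes are stopped once they pass their thresholds, and take $\bigO(\Lambda^2)$ bits. Provided that $m\ge C\Lambda^3$, we may therefore take $s\ge\max\{1,cm/\Lambda^3\}$.

\paragraph{Length.}
At every scale, $p\ge\frac12\min\{1,s/|\calS|\}$ and
\[
|\calS|\le d^2,\qquad E\le d^2,\qquad|\calS|\,E\le d^2\min\{d^2,2n\}.
\]
Consequently,
\[
p\lambda I\ge c\min\set{\frac I\Lambda,\ \frac{I^2}{\Lambda^2d^2},\ \frac{sI}{\Lambda d^2},\ \frac{sI^2}{\Lambda^2d^2\min\{n,d^2\}}}\ge c\,\Lambda^{-9}\,\Phi(n).
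\]
Thus \eqref{eq:standing} holds at all scales as soon as $n\ge C\Lambda^{10}\Psi$; its first part follows from $\Psi\ge d/\eps$. The hypotheses of Lemma~\ref{lem:general} then hold too. Since $\Psi\le d^2\ell/\eps$, we can take for $n$ a power of two of order $\Psi\log^{10}(d\ell/\eps)$, and then $\Lambda=\bigO(\log(d\ell/\eps))$.

We discard the $\bigO(\Lambda^2)$ negligible events of Lemmas~\ref{lem:general}, \ref{lem:scan} and~\ref{lem:bet}, over all scales. As $n^{-q}\le\eu\delta/n$, their total probability is at most $\delta/4$ under each hypothesis, when $C$ is large.

\paragraph{Completeness case.}
If $P=\rf P$, then $R\le q\Lambda$ and all tests accept.

\paragraph{Soundness case.}
Let $K(P,\rf P)>\eps$, and suppose that $R\le q\Lambda$. Lemma~\ref{lem:general} gives
\[
\sum_xN_xh(x)=H_n\ge\Lambda I.
\]
The rows with $N_x\le1$ contribute at most $2d\le\Lambda I/3$. Every other row satisfies $2L\le N_x<4L$ for one of the $\log_2n\le\Lambda/6$ scales. For some scale $L$, these rows therefore contribute at least $4I$, and so
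\[
\sum_{S\text{ in a full row}}\iota_S=L\sum_{x\colon N_x\ge2L}h(x)\ge I .
\]
Either the strong cells or the weak cells account for at least $I/2$. The tester rejects by Lemma~\ref{lem:scan} in the first case, and by Lemma~\ref{lem:bet} in the second.

With Remark~\ref{rem:positive}, this proves the upper bound on $\nall$. The upper bound on $\nrev$ follows by taking the better of this tester and the tester of Theorem~\ref{thm:counter}.

\paragraph{Lower bounds.}
In Lemma~\ref{lem:lower}, $n\eps J/d^2\le2\Phi(n)\log d$. For the directed prior, \eqref{eq:BH} gives
\[
\ell\le C\Phi(n)\log d\le\Phi(Cn\log d),
\]
hence $n\ge c\Psi/\log d$. For the symmetric prior, it gives either the same conclusion or $n\ge cd\ell/\eps^2$. In both cases $n\ge c\Psi_{\mathsf{rev}}/\log d$. \qed

\end{document}
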